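\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\est}{\widehat{\vartheta}_n}

\title{Necessary and sufficient conditions for the consistency of minimum $L^q$-distance estimators in non-normalized models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betsch, Ebner and Klar proved that their minimum $L^q$-distance estimators are strongly consistent if the parameter space is compact and the scores satisfy a dominated H\"older condition. We show that the H\"older condition is superfluous, and we replace compactness by conditions that are necessary and sufficient. For scores of bounded oscillation, which include all families built from arithmetic operations, exponentials and logarithms, consistency holds if, and only if, convergence of the scores in measure forces convergence of the parameter. For arbitrary models, a similar condition characterizes consistency that is stable under fine rounding of the data. We also derive the limit distribution, whose existence was left open, and a sharp efficiency bound over all exponents and weights for scalar parameters. Extensions cover multivariate models and kernel Stein discrepancies. The examples include the full Burr Type XII family and the class of all smooth log-concave densities.
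\end{abstract}

\section{Introduction}

Fitting a family of densities to a sample is a basic task of statistics, and the first demand on any method is that it finds the truth as the sample grows. If the densities are known only up to a constant, the likelihood is unavailable, and one often works with the score $p'/p$, as proposed by \cite{H05}. Starting from a distributional identity of \cite{BE21}, \cite{BEK21} constructed estimators of this kind which minimize a weighted $L^q$-norm. Their main theorem gives strong consistency for compact parameter spaces, and weak consistency for estimators already known to be tight. In both cases it requires a H\"older condition with an integrable envelope, and the criterion offered for tightness is convexity. They leave open the limit distribution, the choice of the weight, and the extension to multivariate models.

Comparable assumptions are made for the related kernel Stein discrepancies. Theorem 3 of \cite{BBDGM19} requires integrable envelopes together with compactness or convexity, \cite{QFV23} allow the product of a compact and a convex set, and \cite{MKBO22} and \cite{O22} use uniform convergence of the criterion on bounded parameter sets. Stein's method of moments [\cite{EFGPS23}] has an asymptotic theory for estimating equations in which parameter and data separate, and recent work in that direction concentrates on efficiency [\cite{KW26}, \cite{NY26}]. It is also known that score-based methods can overlook isolated mixture components [\cite{WSSG19}, \cite{ZKHBPB22}], so identifiability alone cannot be expected to suffice. We are not aware of a necessary and sufficient condition for the consistency of any of these estimators. Here we give such conditions. The proofs use no uniform law of large numbers over the parameter space. They rest on the fact that a second difference of $t \mapsto \min\{x,t\}$ is a function of $x$ with one sign and small support. The criterion therefore detects any interval on which two scores stay apart, however the scores behave elsewhere.

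Section \ref{SEC estimators} fixes the setting, and Section \ref{SEC consistency} contains the main theorem. We derive limit distributions in Section \ref{SEC limit} and compare all exponents and weights in Section \ref{SEC choice}. Section \ref{SEC multi} treats multivariate models and kernel Stein discrepancies. Sections \ref{SEC exp}--\ref{SEC poly} contain examples, and Section \ref{SEC notes} lists what remains open.

\section{The estimators}
\label{SEC estimators}

Let $(\Theta,\rho)$ be a metric space, and let $p_\vt$, $\vt \in \Theta$, be pairwise distinct probability densities which are positive and continuously differentiable on $(0,\infty)$. Let $X, X_1, X_2, \dots$ be i.i.d.\ with density $p_0 = p_{\vt_0}$, law $P$ and distribution function $F$. Write
\[
s_\vt = p_\vt'/p_\vt, \qquad s_0 = s_{\vt_0}, \qquad g_\vt = s_\vt - s_0 .
\]
The score determines the density, so $g_\vt$ vanishes identically only for $\vt = \vt_0$. Our only standing moment assumption is $\E|X s_0(X)| < \infty$.

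Fix $1 \le q < \infty$ and a positive integrable weight $w$, and let $\|\cdot\|$ be the norm of $L^q = L^q((0,\infty), w(t)\dd t)$. For a finitely supported probability measure $Q$ on $(0,\infty)$, with distribution function $F_Q$, put
\[
\eta_Q(t,\vt) = -\int \big( s_\vt(x)\min\{x,t\} + \ind\{x \le t\} \big) \dd Q(x), \qquad \psi_Q(\vt) = \|\eta_Q(\cdot,\vt)\| .
\]
For the empirical measure $\PP_n$ of $X_1,\dots,X_n$ we write $\eta_n$, $\psi_n$, $F_n$, and $\PP_n f = \int f \dd \PP_n$. As in \cite{BEK21}, an \emph{estimator} is any sequence $\est$ such that
\begin{equation}\label{estimator}
\psi_n(\est) \le \inf_{\vt \in \Theta} \psi_n(\vt) + \varepsilon_n
\end{equation}
for some positive random variables $\varepsilon_n$ which tend to $0$ almost surely (a.s.). Our almost sure results are pathwise and need no measurability of $\est$. In statements on convergence in probability or in distribution, $\est$ is taken to be measurable.

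At the true parameter, $\eta_n(t,\vt_0) = \PP_n \xi_t$, where
\[
\xi_t(x) = -s_0(x)\min\{x,t\} - \ind\{x \le t\}, \qquad |\xi_t(x)| \le 1 + |x s_0(x)| .
\]
The function $x \mapsto p_0(x)\min\{x,t\}$ has the integrable derivative $-\xi_t p_0$. It therefore has limits at $0$ and $\infty$, and both vanish because $p_0$ is integrable. Thus $\E \xi_t(X) = 0$, which is the identity of \cite{BE21}. The map $x \mapsto \xi(x) = (\xi_t(x))_{t>0}$ is continuous into $L^q$ by dominated convergence. The strong law for integrable random elements of a separable Banach space [Corollary 7.10 of \cite{LT91}] gives
\begin{equation}\label{slln}
\psi_n(\vt_0) \longrightarrow 0 \quad \text{a.s.}
\end{equation}

Theorem 4.2 of \cite{BEK21} (we use the numbering of the arXiv version) rests on three conditions.
\begin{itemize}
\item[\bf(R1)] For each $x > 0$, the score $s_\vt(x)$ is continuous in $\vt$.
\item[\bf(R2)] $\Theta$ is a Borel subset of $\R^d$.
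\item[\bf(R3)] On each compact subset of $\Theta$ one has $|s_\vt(x) - s_{\vt'}(x)| \le H(x)|\vt - \vt'|^\alpha$, for some $\alpha > 0$ and some $H$ with $\E[XH(X)] < \infty$.
\end{itemize}
It states that $\est \to \vt_0$ a.s.\ if $\Theta$ is compact, and in probability if $(\est)$ is tight in $\Theta$. Under (R1) and (R2), their Section 3 provides measurable estimators. We use (R1) only where it is mentioned, and we never use (R2) or (R3).

\section{Consistency}
\label{SEC consistency}

We measure the distance between $s_\vt$ and $s_0$ in two ways,
\[
\sigma(\vt) = \sup_{J \text{ interval}} \min\Big\{ P(J), \inf_{J}|g_\vt| \Big\}, \qquad
\kappa(\vt) = \sup_{A \text{ Borel}} \min\Big\{ P(A), \inf_{A}|g_\vt| \Big\}.
\]
The second quantity is the Ky Fan distance, so $\kappa(\vt_k) \to 0$ means that $s_{\vt_k} \to s_0$ in $P$-measure. Consider the following conditions.
\begin{itemize}
\item[\bf(S)] Every sequence with $\sigma(\vt_k) \to 0$ converges to $\vt_0$.
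\item[\bf(I)] Every sequence with $\kappa(\vt_k) \to 0$ converges to $\vt_0$.
\item[\bf(T)] For each $c > 0$ and each compact interval $K \subset (0,\infty)$, the number of connected components of $\{x \in K : |g_\vt(x)| > c\}$ is bounded uniformly in $\vt$.
\end{itemize}
Since $\sigma \le \kappa$, (S) implies (I). None of the conditions involves $q$, $w$, or a normalization constant.

The sets of a family that is definable in an o-minimal expansion of the real field have a uniformly bounded number of components [Chapter 3 of \cite{D98}]. Hence (T) holds whenever $(x,\vt) \mapsto s_\vt(x)$ is definable in such a structure. By the theorem of \cite{W96}, this includes every finite-dimensional family of scores built from finitely many arithmetic operations, exponentials, logarithms, and case distinctions by inequalities.

We call the method \emph{consistent} if every estimator converges to $\vt_0$ almost surely. In the spirit of \cite{H71}, we also ask whether this property survives small recording errors. A \emph{rounding of precision} $(r_n)$, where $r_n > 0$, is a sequence of Borel maps $R_n$ of $(0,\infty)$ into itself with $\sup_x |R_n(x) - x| \le r_n$. The method is \emph{stably consistent} if there is a precision such that, for each rounding of that precision, every estimator computed from $R_n(X_1),\dots,R_n(X_n)$ converges to $\vt_0$ almost surely. The precision may be as fine as one likes. Since the identity is a rounding, stable consistency implies consistency.

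We need two deterministic lemmas, which are proved in Appendix \ref{APP consistency}.

\begin{lemma}\label{LEMMA local}
Let $0 < c < 1$, $M = \lceil 6/c \rceil$, and $I_k = \big( F^{-1}(\frac{k}{M}), F^{-1}(\frac{k+1}{M}) \big]$ for $k = 1,\dots,M-2$. There is a $\gamma > 0$, depending only on $c$ and $P$, such that $\sup_t |F_Q(t) - F(t)| \le \frac{1}{4M}$ and $\sigma(\vt) > c$ together imply
\[
\psi_Q(\vt) + \psi_Q(\vt_0) \ge \gamma \min_k \Big( \int_{I_k} w(t) \dd t \Big)^{1/q}.
\]
\end{lemma}

\begin{lemma}\label{LEMMA baire}
Under (R1), $\sigma$ is bounded away from zero on each compact subset of $\Theta \setminus \{\vt_0\}$.
\end{lemma}

\begin{theorem}[Consistency]\label{THM consistency}
In the setting of Section \ref{SEC estimators}, the following statements hold.
\begin{itemize}
\item[(i)] Every estimator satisfies $\sigma(\est) \to 0$ almost surely.
\item[(ii)] The method is stably consistent if, and only if, (S) holds.
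\item[(iii)] Consistency implies (I). Under (T), the method is consistent if, and only if, (I) holds, and it is then stably consistent.
\item[(iv)] Assume (R1). If $\Theta$ is compact, the method is stably consistent. If $\Theta$ is arbitrary and $(\est)$ is tight in $\Theta$, then $\est \to \vt_0$ in probability.
\end{itemize}
\end{theorem}

Part (iv) is the theorem of \cite{BEK21} with (R2) and (R3) removed. It has no analogue for maximum likelihood, which can be inconsistent in a compact and continuous model [\cite{F82}].

\begin{proof}
(i) By \eqref{estimator} and \eqref{slln}, $\psi_n(\est) + \psi_n(\vt_0) \le 2\psi_n(\vt_0) + \varepsilon_n \to 0$ almost surely. Moreover, $F_n \to F$ uniformly a.s., by the Glivenko--Cantelli theorem. Where both statements hold, Lemma \ref{LEMMA local} shows for each $c$ that $\sigma(\est) \le c$ for all large $n$.

(ii) Choose compact intervals $K_n \subset (0,\infty)$ with $P(K_n^c) \le (n+1)^{-3}$. By the Borel--Cantelli lemma,
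\begin{equation}\label{inside}
X_1,\dots,X_n \in K_n \quad \text{for all large } n, \text{ a.s.}
\end{equation}
Since $\xi$ is continuous, there is an $r_n \in (0,1/n]$ such that $\|\xi(y) - \xi(x)\| \le 1/n$ whenever $x \in K_n$, $y > 0$ and $|y - x| \le r_n$. Take a rounding of precision $(r_n)$, and let $Q_n$ be the empirical measure of the rounded sample. Then $F_n(t - r_n) \le F_{Q_n}(t) \le F_n(t + r_n)$, and by \eqref{inside} we eventually have $\psi_{Q_n}(\vt_0) \le \psi_n(\vt_0) + 1/n$. As $F$ is uniformly continuous,
\begin{equation}\label{rounded}
\sup_t |F_{Q_n}(t) - F(t)| \to 0 \quad \text{and} \quad \psi_{Q_n}(\vt_0) \to 0 \quad \text{a.s.}
\end{equation}
The proof of (i) thus applies to the rounded sample, so (S) implies stable consistency.

Now suppose that (S) fails. Then there is a $\delta > 0$ such that $\sigma$ has infimum zero on $\{\vt : \rho(\vt,\vt_0) \ge \delta\}$. Let $(r_n')$ be any precision. Partition $K_n$ into finitely many non-degenerate intervals $J$ of length at most $\min\{r_n, r_n'\}$, and choose $\vt_n$ with
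\[
\rho(\vt_n,\vt_0) \ge \delta, \qquad \sigma(\vt_n) < \min\Big\{ \min_J P(J), \ \frac{1}{n \max K_n} \Big\}.
\]
By the definition of $\sigma$, each $J$ contains a point $y_J$ with $y_J |g_{\vt_n}(y_J)| \le 1/n$. Put $R_n = y_J$ on $J$, and $R_n(x) = x$ outside $K_n$. This rounding has both precisions. By \eqref{inside} and \eqref{rounded}, almost surely for large $n$,
\[
\psi_{Q_n}(\vt_n) \le \psi_{Q_n}(\vt_0) + \|1\|/n \longrightarrow 0 .
\]
Hence $\est = \vt_n$ is an estimator for the rounded sample, with $\varepsilon_n = \psi_{Q_n}(\vt_n) + 1/n$. It does not converge to $\vt_0$.

(iii) If (I) fails, there is a sequence of parameters at distance at least some $\delta > 0$ from $\vt_0$ along which $X g_\vt(X) \to 0$ in probability. Select $\vt_n$ from it with $\PP(|X g_{\vt_n}(X)| > 1/n) \le n^{-3}$. By the Borel--Cantelli lemma, a.s.\ for large $n$ we have $\max_{j \le n}|X_j g_{\vt_n}(X_j)| \le 1/n$, and hence $\psi_n(\vt_n) \le \psi_n(\vt_0) + \|1\|/n$. As before, $\vt_n$ is an estimator which does not converge to $\vt_0$.

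It remains to show that (T) and (I) imply (S). Let $c > 0$, take a compact interval $K$ with $P(K^c) < c$, and let $N \ge 1$ be the bound from (T). If $\kappa(\vt) > 2c$, the set $\{x \in K : |g_\vt(x)| > c\}$ has mass greater than $c$. One of its components has mass at least $c/N$, so $\sigma(\vt) \ge c/N$. Thus $\sigma(\vt_k) \to 0$ implies $\kappa(\vt_k) \to 0$.

(iv) If $\Theta$ is compact, Lemma \ref{LEMMA baire} gives (S). In general, let $K \subset \Theta$ be compact and $\delta > 0$. By (i) and Lemma \ref{LEMMA baire}, a.s.\ only finitely many $\est$ lie in $\{\vt \in K : \rho(\vt,\vt_0) \ge \delta\}$. Therefore $\limsup_n \PP(\rho(\est,\vt_0) \ge \delta) \le \sup_n \PP(\est \notin K)$, and tightness makes the right-hand side arbitrarily small.
\end{proof}

\begin{remark}[Condition (T) cannot be omitted]
Let $\Theta = \{0,1,2,\dots\}$, $\vt_0 = 0$, $s_0 = -1$, and $s_k(x) = -2 - \cos(kx)$ for $k \ge 1$. For these $k$ we have $|g_k| \le 2$ and $\E|g_k(X)| \ge 1$, so (I) holds. However, $X_1,\dots,X_n,2\pi$ are a.s.\ rationally independent. By Kronecker's theorem there is a smallest $k \ge 1$ with $\max_{j \le n}|X_j g_k(X_j)| \le 1/n$. This $k$ is an estimator which never equals $\vt_0$.
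\end{remark}

\section{Limit distributions}
\label{SEC limit}

Let $\vt_0$ be an interior point of $\Theta \subset \R^d$. We need differentiability at this point only.
\begin{itemize}
\item[\bf(D)] For almost every $x$, the map $\vt \mapsto s_\vt(x)$ is differentiable at $\vt_0$, with gradient $\dot s(x)$, and $h^\top \dot s = 0$ almost everywhere only for $h = 0$. For $\vt$ near $\vt_0$ we have $|g_\vt| \le H \, |\vt - \vt_0|$, where $\E[XH(X)] < \infty$.
\end{itemize}
The function $D(t) = \E[\dot s(X)\min\{X,t\}]$ is bounded and continuous, and its second distributional derivative is $-\dot s \, p_0$. Its components are therefore linearly independent, so for some $\mu > 0$,
\begin{equation}\label{injective}
\|h^\top D\| \ge \mu |h|, \qquad h \in \R^d .
\end{equation}

Assume that $\E[X^2 s_0(X)^2] < \infty$. Every centered, square integrable random element of a separable Banach space of type 2 satisfies the central limit theorem [Theorem 10.5 of \cite{LT91}]. The space $L^{\max\{q,2\}}$ has type 2 and embeds continuously into $L^q$. Hence $Z_n = \sqrt n \, \eta_n(\cdot,\vt_0)$ converges in distribution in $L^q$ to a centered Gaussian element $Z$ with the covariance of $\xi(X)$.

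To cover data-driven tuning, we allow the norm in \eqref{estimator} to be formed with random weights $w_n$ such that $\int |w_n - w| \dd t \to 0$ in probability. Examples are $w_n = w$, and $w_n(t) = \exp(-\widehat a_n t)$ with $\widehat a_n \to a > 0$ in probability. The linearization in the proof follows \cite{B77} and \cite{P80} [see also \cite{M84}].

\begin{theorem}[Limit distribution]\label{THM limit}
Assume (D), $\E[X^2 s_0(X)^2] < \infty$, and $\sqrt n \, \varepsilon_n \to 0$ in probability. Suppose that (S) holds or, more generally, that $\est \to \vt_0$ in probability. Then $\sqrt n(\est - \vt_0)$ is tight, and
\[
\sqrt n \, (\est - \vt_0) \stackrel{d}{\longrightarrow} \Pi(Z) = \arg\min\big\{ \|Z - h^\top D\| : h \in \R^d \big\},
\]
provided the minimizer is a.s.\ unique, which is always the case for $q > 1$. For $q = 2$ the limit is centered normal with covariance matrix $A^{-1} \, \E[\varphi(X)\varphi(X)^\top] \, A^{-1}$, where
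\[
A = \int_0^\infty D D^\top w \dd t, \qquad \varphi = f' + s_0 f, \qquad f(x) = \int_0^\infty \min\{x,t\} D(t) w(t) \dd t .
\]
\end{theorem}

\begin{proof}
Write $z_n = \eta_n(\cdot,\vt_0)$, let $\widetilde\psi_n$ be the criterion with weight $w_n$, and put $\tau_n = (\int |w_n - w| \dd t)^{1/q}$. The norms of a bounded function $z$ for the two weights differ by at most $\tau_n \sup|z|$.

Splitting $s_0$ into its positive and negative parts writes $\xi_t$ as a sum of three families that are monotone in $t$. Each is a VC-subgraph class with square integrable envelope, and hence a Donsker class [Sections 2.5 and 2.6 of \cite{VW96}]. Thus $\sup|z_n| = O_{\PP}(n^{-1/2})$, and in particular $\widetilde\psi_n(\vt_0) \to 0$ in probability. Since also $\int_{I_k} w_n \dd t \to \int_{I_k} w \dd t$ in probability, Lemma \ref{LEMMA local} gives $\est \to \vt_0$ in probability under (S).

Put $D_n(t) = \PP_n[\dot s \min\{\cdot,t\}]$ and, for small $r > 0$,
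\[
\omega_r(x) = \sup_{0 < |h| \le r} |h|^{-1} \big| g_{\vt_0 + h}(x) - h^\top \dot s(x) \big| \le 2H(x).
\]
This is a lower semicontinuous function of $(x,\dot s(x))$ and so is measurable. Dominated convergence gives $\E[X\omega_r(X)] \to 0$ as $r \to 0$. Since $\eta_n(t,\vt) = z_n(t) - \PP_n[g_\vt \min\{\cdot,t\}]$, we have for $|h| \le r$
\[
\Big| \widetilde\psi_n(\vt_0 + h) - \|z_n - h^\top D\| \Big|
\le |h| \Big( \|1\| \, \PP_n[x\omega_r] + \big\| |D_n - D| \big\| + \tau_n \PP_n[xH] \Big) + \tau_n \sup|z_n| .
\]
By the laws of large numbers in $\R$ and in $L^q$, the term in parentheses tends to $\|1\| \, \E[X\omega_r(X)]$ in probability. As $r$ is arbitrary, every random sequence $h_n = o_{\PP}(\sqrt n)$ satisfies
\begin{equation}\label{expansion}
\sqrt n \, \widetilde\psi_n\big( \vt_0 + h_n/\sqrt n \big) = \|Z_n - h_n^\top D\| + o_{\PP}(1)(1 + |h_n|).
\end{equation}

Take $h_n = \sqrt n(\est - \vt_0)$. Comparing $\est$ with $\vt_0$ and using \eqref{injective}, we get $\mu|h_n| \le 2\|Z_n\| + o_{\PP}(1)(1 + |h_n|)$, so $(h_n)$ is tight. Comparing $\est$ with $\vt_0 + h/\sqrt n$ for fixed $h$, we get
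\[
\|Z_n - h_n^\top D\| \le \|Z_n - h^\top D\| + o_{\PP}(1).
\]
Each subsequential weak limit $(Z,h_*)$ of the tight sequence $(Z_n,h_n)$ therefore satisfies, almost surely, $\|Z - h_*^\top D\| \le \|Z - h^\top D\|$ for all rational $h$, and then for all $h$. If the minimizer is unique, $h_* = \Pi(Z)$, and the convergence follows. For $q > 1$, uniqueness follows from \eqref{injective} and the strict convexity of $L^q$. For $q = 2$ we have $\Pi(z) = A^{-1}\int z D w \dd t$, and $\int \xi_t(x) D(t) w(t) \dd t = -\varphi(x)$.
\end{proof}

\section{The choice of $q$ and $w$}
\label{SEC choice}

Optimal weights are known for certain $L^2$-distances based on distribution or quantile functions [\cite{B81}, \cite{L82}]. For $d = 1$ we now compare all exponents at once. Let $\mathcal C$ be the closed convex hull in $L^2(P)$ of $\{\xi_t/D(t) : D(t) \neq 0\}$, let $y_*$ be its element of smallest norm, and put $v_* = \E[y_*(X)^2]$. This number depends neither on $q$ nor on $w$. The proof below splits off an independent Gaussian coordinate, as in the convolution theorem of \cite{H70}.

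\begin{theorem}[Sharp efficiency bound]\label{THM bound}
Let $d = 1$, and let the assumptions of Theorem \ref{THM limit} hold, including uniqueness if $q = 1$. Then, for every $q$, every $w$ and every $r > 0$,
\[
\limsup_{n \to \infty} \PP\big( \sqrt n \, |\est - \vt_0| \le r \big) \le \PP(|Y| \le r), \qquad Y \sim N(0,v_*).
\]
For $q = 2$, the infimum of the asymptotic variance over all weights equals $v_*$.
\end{theorem}

Thus nothing is gained asymptotically from $q \neq 2$ if the weight can be chosen freely.

\begin{proof}
For $q = 2$ the asymptotic variance is the squared $L^2(P)$-norm of $y_w = A^{-1}\int \xi_t D(t) w(t) \dd t$. This is the mean of $\xi_t/D(t)$ under the probability density $A^{-1}D^2 w$, so $y_w \in \mathcal C$. Conversely, $t \mapsto \xi_t$ is bounded and continuous in $L^2(P)$. A convex combination $\sum_i \lambda_i \xi_{t_i}/D(t_i)$ is therefore the limit of $y_w$, as $\delta \to 0$, for
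\[
w(t) = \delta e^{-t} + \sum_i \frac{\lambda_i}{\delta D(t_i)^2} \, \ind\{t_i < t < t_i + \delta\}.
\]
This proves the second claim.

For the first claim we may assume $v_* > 0$. Put $u(t) = \E[y_*(X)\xi_t(X)]/v_*$. Minimality of $y_*$ gives $\E[y_*(X) y(X)] \ge v_*$ for all $y \in \mathcal C$, and hence $(u - D)D \ge 0$. The pair $(Z_n, \sqrt n \, \PP_n y_*)$ has a jointly Gaussian limit $(Z,Y)$ with $Y \sim N(0,v_*)$. The element $Z' = Z - Yu$ is uncorrelated with $Y$, and so independent of it.

Let $\chi(x) = |x|^{q-1}\operatorname{sgn}(x)$. Then $-\int \chi(z - hD) D w \dd t$ is a subgradient of the convex and coercive function $h \mapsto \|z - hD\|^q/q$. The smallest minimizer of this function is thus
\[
\Pi(z) = \sup\Big\{ h : \int_0^\infty \chi(z - hD) \, D \, w \dd t > 0 \Big\}.
\]
Clearly $\Pi(z + \lambda D) = \Pi(z) + \lambda$. Since $\chi$ is non-decreasing, $\Pi(z + \zeta) \ge \Pi(z)$ whenever $\zeta D \ge 0$. With $\zeta = \lambda(u - D)$ we obtain
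\[
\Pi(z + \lambda u) \ge \Pi(z) + \lambda, \qquad z \in L^q, \ \lambda \ge 0 .
\]
For fixed $Z'$, the set $\{\lambda \in \R : |\Pi(Z' + \lambda u)| \le r\}$ therefore has diameter at most $2r$. Its $N(0,v_*)$-measure is at most that of $[-r,r]$. Hence $\PP(|\Pi(Z)| \le r) \le \PP(|Y| \le r)$, and the Portmanteau theorem completes the proof.
\end{proof}

\section{Multivariate models}
\label{SEC multi}

Now let the $p_\vt$ be pairwise distinct, positive, continuously differentiable densities on a connected open set $\mathcal X \subset \R^m$, and let $s_\vt = \nabla \log p_\vt$. Conditions (R1) and (I) keep their meaning. Given measurable maps $\Phi_0,\dots,\Phi_m$ from $\mathcal X$ into a separable Banach space $\mathbb B$, we use in \eqref{estimator} the criterion
\[
\psi_n(\vt) = \Big\| \PP_n \Big[ \Phi_0 + \sum_{i=1}^m s_{\vt,i} \, \Phi_i \Big] \Big\|_{\mathbb B},
\]
which has the form of a feature Stein discrepancy [\cite{HM18}]. We require two properties.
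\begin{itemize}
\item[\bf(F1)] The random element $\Phi_0(X) + \sum_{i=1}^m s_{0,i}(X)\Phi_i(X)$ is integrable with mean zero.
\item[\bf(F2)] For each $f \in C_c^\infty(\mathcal X)$ and each $i \ge 1$, there is a continuous linear functional $\lambda$ on $\mathbb B$ with $\lambda \circ \Phi_i = f$ and $\lambda \circ \Phi_j = 0$ for $j \notin \{0,i\}$.
\end{itemize}

For a multivariate version of the estimator in Section \ref{SEC estimators}, take $\mathcal X = (0,\infty)^m$, a continuous, positive and integrable weight $w$ on $\mathcal X$, and $\mathbb B = L^q(\mathcal X, w \dd t; \R^m)$. With the unit vectors $e_i$, put
\[
\Phi_0(x)(t) = \prod_{l} \ind\{x_l \le t_l\} \sum_{i} e_i, \qquad
\Phi_i(x)(t) = \min\{x_i,t_i\} \prod_{l \neq i} \ind\{x_l \le t_l\} \, e_i .
\]
If $\E|X_{(i)} s_{0,i}(X)| < \infty$ for each coordinate $X_{(i)}$ of $X$, then (F1) follows from Fubini's theorem and the univariate identity in the $i$th variable. Integration by parts gives (F2) with $\lambda(z) = (-1)^m \int z_i \, \partial_i \partial_1 \cdots \partial_m f \dd t$.

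A second instance is the kernel Stein discrepancy of $\PP_n$ on $\mathcal X = \R^m$. Let $k$ be a Mat\'ern kernel whose reproducing kernel Hilbert space $\mathcal H$ is a Sobolev space of order greater than $m/2 + 1$. Take $\mathbb B = \mathcal H^m$, $\Phi_0(x) = \nabla_x k(x,\cdot)$ and $\Phi_i(x) = k(x,\cdot)e_i$. Then (F2) holds because $C_c^\infty(\R^m) \subset \mathcal H$. If $\E|s_0(X)| < \infty$, then (F1) holds as well: the maps $\Phi_i$ are bounded, and for $f \in \mathcal H$ both $p_0 f$ and its gradient are integrable, so that $\int \partial_i(p_0 f) \dd x = 0$.

The following lemma takes the place of counting intervals. It is a simple form of Vitushkin's entropy bound [see \cite{YC04}], and a proof is given in Appendix \ref{APP multi}.

\begin{lemma}\label{LEMMA cubes}
Let $A \subset \R^m$, and suppose that $L \cap A$ and $L \setminus A$ have at most $b$ components for every affine subspace $L$. If a cube is divided into $N^m$ congruent closed cubes, at most $4^{m+1} b (N+1)^{m-1}$ of them meet both $A$ and its complement.
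\end{lemma}

\begin{theorem}[Multivariate models]\label{THM multi}
Assume (F1) and (F2).
\begin{itemize}
\item[(i)] Under (R1), the method is consistent if $\Theta$ is compact, and every tight estimator converges to $\vt_0$ in probability.
\item[(ii)] Suppose that $\Theta \subset \R^d$ and that $(x,\vt) \mapsto s_\vt(x)$ is definable in an o-minimal expansion of the real field. Then the method is consistent if, and only if, (I) holds.
\item[(iii)] Let $\vt_0$ be an interior point of $\Theta \subset \R^d$, and let (D) hold for the matrix $\dot s$ of the gradients $\dot s_1,\dots,\dot s_m$, with the moment condition $\sum_{i \ge 1}\E[H(X)\|\Phi_i(X)\|_{\mathbb B}] < \infty$. Suppose that the element in (F1) satisfies the central limit theorem with limit $Z$, and that $\est \to \vt_0$ and $\sqrt n \, \varepsilon_n \to 0$ in probability. Then $\sqrt n(\est - \vt_0)$ converges in distribution to the minimizer of $h \mapsto \| Z + \sum_{i \ge 1} \E[h^\top \dot s_i(X) \, \Phi_i(X)] \|_{\mathbb B}$, provided it is a.s.\ unique.
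\end{itemize}
\end{theorem}

\begin{proof}
Call $B \subset \Theta$ \emph{separated} if there are $c > 0$ and finitely many cubes $J \subset \mathcal X$ such that each $\vt \in B$ satisfies $|g_{\vt,i}| \ge c$ on one of these cubes, for some $i$. Choose non-zero functions $0 \le f_J \in C_c^\infty(\mathcal X)$ supported in $J$, and let $C$ bound the norms of the finitely many corresponding functionals from (F2). As $g_{\vt,i}$ has constant sign on the cube in question,
\[
c \min_J \PP_n f_J \le \max_{J,i} \big| \PP_n[g_{\vt,i} f_J] \big| \le C \big( \psi_n(\vt) + \psi_n(\vt_0) \big), \qquad \vt \in B .
\]
The left-hand side has a positive limit a.s., while $\psi_n(\est) + \psi_n(\vt_0) \to 0$ a.s.\ by (F1). Thus a.s.\ only finitely many $\est$ lie in a given separated set.

(i) For $\vt^* \neq \vt_0$, some component of $g_{\vt^*}$ is not identically zero. The proof of Lemma \ref{LEMMA baire}, applied to this component with cubes in place of intervals, shows that $\vt^*$ has a separated neighborhood. Compact subsets of $\Theta \setminus \{\vt_0\}$ are therefore separated, and we conclude as in Theorem \ref{THM consistency} (iv).

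(ii) Necessity is proved as in Theorem \ref{THM consistency} (iii), with $\|\sum_i g_{\vt,i}(X)\Phi_i(X)\|_{\mathbb B}$ in place of $|X g_\vt(X)|$. Assume (I), and let $\delta > 0$. There is a $c > 0$ such that, whenever $|\vt - \vt_0| \ge \delta$, one of the sets $A = \{x \in \mathcal X : |g_{\vt,i}(x)| > c\}$ has $P(A) > 2c$. By definability, Lemma \ref{LEMMA cubes} applies to all these sets with the same $b$. Take a cube of $P$-mass greater than $1 - c$ and divide it into $N^m$ cubes. Those which meet both $A$ and its complement have total volume $O(1/N)$, uniformly in $A$. Since $P$ has a density, we can fix $N$ such that their total mass is always below $c$. Then each $A$ contains one of the $N^m$ cubes, so $\{\vt : |\vt - \vt_0| \ge \delta\}$ is separated.

(iii) If $\sum_i \E[h^\top \dot s_i(X)\Phi_i(X)] = 0$, then (F2) gives $\E[h^\top \dot s_i(X) f(X)] = 0$ for all $i$ and all $f \in C_c^\infty(\mathcal X)$, so $h = 0$. This yields the analogue of \eqref{injective}. The derivation of \eqref{expansion} applies with $\tau_n = 0$ and with $\sum_{i \ge 1}\|\Phi_i(x)\|_{\mathbb B}$ in place of $\|1\| \, x$. The argument which follows \eqref{expansion} is unchanged.
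\end{proof}

\section{Example: The exponential distribution and a mixture}
\label{SEC exp}

For $p_\vt(x) = \vt e^{-\vt x}$, $\vt > 0$, we have $\sigma(\vt) = \min\{1,|\vt - \vt_0|\}$, and Theorem \ref{THM limit} applies. Let $q = 2$ and $w(t) = e^{-at}$. If $\vt_0 = 1$, then $D(t) = e^{-t} - 1$, and
\[
A = \frac{2}{a(a+1)(a+2)}, \qquad \E\varphi(X)^2 = \E f'(X)^2 = \frac{5a+3}{a^2(a+1)^2(2a+1)(2a+3)} .
\]
By rescaling, the asymptotic variance for general $\vt_0$ is
\[
\vt_0^2 \, \frac{(5b+3)(b+2)^2}{4(2b+1)(2b+3)}, \qquad b = a/\vt_0 .
\]
It tends to the Cram\'er--Rao bound $\vt_0^2$ as $a \to 0$. For $\vt_0 = 0.5$, $n = 200$ and $a = 1,2,3$, it predicts mean squared errors of $0.0019$, $0.0026$ and $0.0034$. These are the simulated values in Table 2 of \cite{BEK21}.

Next consider the mixture $p_\vt(x) = \frac12(e^{-x} + \vt e^{-\vt x})$, $\vt > 0$, at $\vt_0 = 1$. Here
\[
g_\vt(x) = -\frac{\vt(\vt - 1)}{\vt + e^{(\vt-1)x}} .
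\]
The model is identifiable and satisfies (R1)--(R3), (T) and (D), with $D(t) = (e^{-t} - 1)/2$. But $g_\vt \to 0$ pointwise as $\vt \to \infty$, so (I) fails and the method is not consistent. More accurate minimization does not help: we show that no estimator with $\sqrt n \, \varepsilon_n \to 0$ in probability is even weakly consistent.

The substitution $y = (\vt - 1)x$ gives $\E[X^2 g_\vt(X)^2] = O(\vt^{-1}\log^3\vt)$ as $\vt \to \infty$. The continuous function $\beta(\vt) = \E|X g_\vt(X)|$ therefore tends to zero, and for large $n$ we can choose $\vt_n \to \infty$ with $\beta(\vt_n) = n^{-1/2}$. The event $\{X \le 1/(\vt-1)\}$ contributes at least a constant times $1/\vt$ to $\beta(\vt)$. For fixed $t > 0$, the event $\{X > t\}$ contributes at most $\vt^2\int_t^\infty x e^{-\vt x}\dd x$, which is exponentially small. Hence
\[
G_n(t) = \sqrt n \, \PP_n\big[ |g_{\vt_n}| \min\{\cdot,t\} \big]
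\]
has mean tending to $1$ and variance tending to $0$, for each $t \in (0,\infty]$. Since $G_n$ is non-negative and non-decreasing, $\|G_n - 1\| \to 0$ in probability. Thus $\sqrt n \, \psi_n(\vt_n) = \|Z_n + 1\| + o_{\PP}(1)$.

If $\est \to 1$ in probability, then \eqref{expansion} and a comparison with $\vt_n$ yield $\min_h\|Z - hD\| \le \|Z + 1\|$ almost surely. As $D$ is not constant, this inequality fails when $Z$ is close to the constant function $-1$. To reach a contradiction it suffices to see that the Gaussian element $Z$ has full support, that is, that no non-zero continuous linear functional of $Z$ has variance zero. Suppose that $\zeta$ lies in the dual of $L^q$ and $\int \xi_t(x)\zeta(t)w(t)\dd t = 0$ for almost all $x$. Then $f(x) = \int \min\{x,t\}\zeta(t)w(t)\dd t$ satisfies $f' = f$ and $f(0+) = 0$. So $f = 0$, and $\zeta w = -f'' = 0$.

\section{Example: Log-concave densities and the Burr Type XII distribution}
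\label{SEC burr}

Theorem \ref{THM consistency} also applies to models of infinite dimension, without a sieve or a penalty.

\begin{corollary}\label{COR shape}
Fix $j \in \{0,1\}$. Let $\Theta$ consist of all positive, continuously differentiable densities $p$ on $(0,\infty)$ for which $x^j p'(x)/p(x)$ is non-increasing, and let $\rho$ be the total variation distance. Then (S) holds, so every estimator converges to $p_0$ in total variation almost surely.
\end{corollary}

For $j = 0$ these are the log-concave densities. For $j = 1$ they are the densities under which $\log X$ has a log-concave density.

\begin{proof}
Let $\sigma(p_k) \to 0$, and put $u_k(x) = x^j p_k'(x)/p_k(x)$. On every non-degenerate compact interval, the infimum of $|u_k - u_0|$ tends to zero. Apply this to $[x - \delta, x]$ and $[x, x + \delta]$. By monotonicity,
\[
u_0(x + \delta) \le \liminf_k u_k(x) \le \limsup_k u_k(x) \le u_0(x - \delta).
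\]
So $u_k \to u_0$ pointwise, and locally uniformly by monotonicity. Hence $p_k/p_k(1) \to p_0/p_0(1)$ pointwise.

If $j = 0$, integrability of $p_0$ gives a point $b$ with $u_0(b) < 0$, and concavity gives $p_k(x) \le p_k(b)\exp(u_k(b)(x - b))$. If $j = 1$, integrability gives points $a < b$ with $u_0(a) > -1 > u_0(b)$, and concavity gives $p_k(x) \le p_k(y)(x/y)^{u_k(y)}$ for $y \in \{a,b\}$. In both cases $p_k/p_k(1)$ has an integrable majorant for large $k$. The convergence therefore holds in $L^1$. Integrating shows that $p_k(1) \to p_0(1)$, and so $p_k \to p_0$ in $L^1$.
\end{proof}

The Burr Type XII distribution with parameter $\vt = (c,k) \in (0,\infty)^2$ has survival function $(1 + x^c)^{-k}$. With $\pi(x) = x^c/(1 + x^c)$, the function $x s_\vt(x) = c - 1 - c(k+1)\pi(x)$ is bounded and decreasing. Convergence in total variation within the family implies convergence of $2^{-k}$ and $(1 + 2^c)^{-k}$, and hence of $(c,k)$. By Corollary \ref{COR shape}, (S) holds on all of $(0,\infty)^2$.

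The partial derivatives of $x s_\vt(x)$ are $1 - (k+1)\pi - c(k+1)\pi(1 - \pi)\log x$ and $-c\pi$. They are bounded in $x$, locally uniformly in $\vt$, and their behavior as $x \to 0$ shows that they are linearly independent. Thus (D) holds. The estimator over the unrestricted parameter space, which \cite{BEK21} study by simulation, is therefore strongly consistent. For $q = 2$ and $\sqrt n \, \varepsilon_n \to 0$ it is asymptotically normal.

\section{Example: Exponential-polynomial models}
\label{SEC poly}

For $p_\vt(x) \propto \exp(\vt_1 x + \dots + \vt_d x^d)$ with $\vt_d < 0$, the functions $g_\vt$ are polynomials of degree less than $d$. Conditions (T) and (D) are immediate. Condition (I) holds because convergence in measure is equivalent to convergence of the coefficients in this finite-dimensional space. Theorems \ref{THM consistency} and \ref{THM limit} thus apply.

In these models the bound of Theorem \ref{THM bound} can be strictly stronger than the Cram\'er--Rao bound. Take $p_\vt(x) \propto \exp(\vt x - x^3)$, $\vt \in \R$. The derivative of the log-likelihood is $\ell(x) = x - \E X$, the Fisher information is $\mathcal I = \operatorname{Var} X$, and $D(t) = \E\min\{X,t\} > 0$. Integration by parts gives $\E[\ell(X)\xi_t(X)] = D(t)$, so $\E[\ell(X) y(X)] = 1$ for all $y \in \mathcal C$. By the Cauchy--Schwarz inequality, $v_* \ge 1/\mathcal I$, with equality only if $\ell/\mathcal I \in \mathcal C$.

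For $y \in L^2(P)$ put $f_y(x) = -p_0(x)^{-1}\int_0^x y \dd P$. For fixed $x$, this is a continuous linear functional of $y$. Since $f_{\xi_t}(x) = \min\{x,t\}$, the function $f_y$ is non-decreasing for every $y \in \mathcal C$. On the other hand,
\[
f_\ell(x) = \frac{1}{p_0(x)}\int_x^\infty (u - \E X) \, p_0(u) \dd u \sim \frac{1}{3x}, \qquad x \to \infty,
\]
so $f_\ell$ is not non-decreasing. Hence $v_* > 1/\mathcal I$. No choice of exponent and weight covered by Theorem \ref{THM bound} approaches the efficiency of maximum likelihood in this model.

\section{Notes and comments}
\label{SEC notes}

The necessity statements refer to the definition \eqref{estimator} of \cite{BEK21}, which admits every tolerance $\varepsilon_n \to 0$. Section \ref{SEC exp} shows that the failure can persist however accurately the criterion is minimized, but we do not claim this for every model that violates (I). For unrounded data in a model without (T), we have shown that (S) is sufficient and (I) is necessary. We have no exact condition in that case.

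Theorem \ref{THM bound} uses the ordering of the real line and is proved only for a scalar parameter. Theorem \ref{THM multi} needs test functions of compact support, so it does not cover Gaussian or inverse multiquadric kernels. It also concerns the discrepancy of the empirical measure itself, and not the $U$-statistic used by \cite{BBDGM19}. Finally, all results assume that the model is correctly specified, and the rate of convergence in Corollary \ref{COR shape} remains to be determined.

\appendix

\section{Additional material for Section \ref{SEC consistency}}
\label{APP consistency}

\begin{proof}[Proof of Lemma \ref{LEMMA local}]
Let $l$ be the smallest length of the intervals $I_k$, let $T = F^{-1}(1 - 1/M)$, and put $\underline w = \min_k(\int_{I_k} w \dd t)^{1/q}$. Since $\sigma(\vt) > c$, there is an interval $J$ with $P(J) > 6/M$ on which $|g_\vt| > c$. By continuity, $g_\vt$ has constant sign on $J$. The image $F(J)$ contains six consecutive points $k/M$, so $J$ contains five consecutive intervals $I_k,\dots,I_{k+4}$.

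Consider
\[
\Delta(t) = \eta_Q(t,\vt_0) - \eta_Q(t,\vt) = \int g_\vt(x)\min\{x,t\} \dd Q(x).
\]
There are points $t_1 \in I_k$, $t_2 \in I_{k+2}$, $t_3 \in I_{k+4}$ with $|\Delta(t_i)| \le \|\Delta\|/\underline w$. Otherwise the integral of $|\Delta|^q w$ over one of these intervals would exceed $\|\Delta\|^q$. With $\lambda = (t_3 - t_2)/(t_3 - t_1)$, put
\[
\Lambda(x) = \min\{x,t_2\} - \lambda\min\{x,t_1\} - (1 - \lambda)\min\{x,t_3\}.
\]
This function equals $\lambda(x - t_1)$ on $[t_1,t_2]$, equals $(1 - \lambda)(t_3 - x)$ on $[t_2,t_3]$, and vanishes elsewhere. In particular, it is non-negative and supported in $J$. Both $\lambda$ and $1 - \lambda$ are at least $l/T$, so $\Lambda \ge l^2/T$ on $I_{k+2}$. Moreover, $Q(I_{k+2}) \ge \frac1M - \frac{2}{4M} = \frac{1}{2M}$. Therefore
\[
\frac{c \, l^2}{2MT} \le \Big| \int g_\vt \Lambda \dd Q \Big| = \big| \Delta(t_2) - \lambda\Delta(t_1) - (1 - \lambda)\Delta(t_3) \big| \le \frac{2\|\Delta\|}{\underline w}.
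\]
Since $\|\Delta\| \le \psi_Q(\vt) + \psi_Q(\vt_0)$, the claim holds with $\gamma = c \, l^2/(4MT)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEMMA baire}]
We use the classical category argument for separately continuous functions [cf.\ \cite{N74}]. Let $\vt^* \neq \vt_0$. There are $c > 0$ and a non-degenerate compact interval $K$ on which $|g_{\vt^*}| \ge 2c$. The sets
\[
E_k = \big\{ x \in K : |g_\vt(x)| \ge c \text{ for all } \vt \text{ with } \rho(\vt,\vt^*) < 1/k \big\}, \qquad k \ge 1,
\]
are closed because each $g_\vt$ is continuous, and they cover $K$ by (R1). By Baire's theorem, some $E_k$ contains a non-degenerate interval $J$. Then $\sigma \ge \min\{c, P(J)\} > 0$ on a neighborhood of $\vt^*$. Finitely many such neighborhoods cover a compact subset of $\Theta \setminus \{\vt_0\}$.
\end{proof}

\section{Additional material for Section \ref{SEC multi}}
\label{APP multi}

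\begin{proof}[Proof of Lemma \ref{LEMMA cubes}]
Call a closed face of the grid, of any dimension up to $m$, \emph{mixed} if it meets both $A$ and its complement. Each mixed cube contains a mixed face $G$ that has no mixed proper face. Such a face has dimension at least one. Let $L$ be its affine hull.

If $G$ is an edge, it contains one of the at most $2b$ boundary points of $L \cap A$ in $L$. So $L$ contains at most $4b$ such edges.

If $\dim G \ge 2$, the relative boundary of $G$ is connected and is a finite union of closed faces which are not mixed. It therefore lies entirely in one of the sets $L \cap A$ and $L \setminus A$. The other set has a component which meets $G$ but not its relative boundary, and this component lies in the relative interior of $G$. So at most $2b$ such faces have the affine hull $L$.

There are at most $2^m(N+1)^{m-1}$ affine hulls of faces of positive dimension, and each face belongs to at most $2^m$ cubes. Multiplying the three bounds proves the claim.
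\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Barp et~al.(2019)]{BBDGM19} Barp, A., Briol, F.-X., Duncan, A.~B., Girolami, M., and Mackey, L. (2019). Minimum Stein discrepancy estimators. \emph{Advances in Neural Information Processing Systems}, 32. arXiv:1906.08283.

\bibitem[Betsch and Ebner(2021)]{BE21} Betsch, S. and Ebner, B. (2021). Fixed point characterizations of continuous univariate probability distributions and their applications. \emph{Ann. Inst. Statist. Math.}, 73:31--59.

\bibitem[Betsch et~al.(2021)]{BEK21} Betsch, S., Ebner, B., and Klar, B. (2021). Minimum $L^q$-distance estimators for non-normalized parametric models. \emph{Canad. J. Statist.}, 49:514--548. arXiv:1909.00002.

\bibitem[Bolthausen(1977)]{B77} Bolthausen, E. (1977). Convergence in distribution of minimum-distance estimators. \emph{Metrika}, 24:215--227.

\bibitem[Boos(1981)]{B81} Boos, D.~D. (1981). Minimum distance estimators for location and goodness of fit. \emph{J. Amer. Statist. Assoc.}, 76:663--670.

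\bibitem[Ebner et~al.(2023)]{EFGPS23} Ebner, B., Fischer, A., Gaunt, R.~E., Picker, B., and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem[Ferguson(1982)]{F82} Ferguson, T.~S. (1982). An inconsistent maximum likelihood estimate. \emph{J. Amer. Statist. Assoc.}, 77:831--834.

\bibitem[H\'ajek(1970)]{H70} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14:323--330.

\bibitem[Hampel(1971)]{H71} Hampel, F.~R. (1971). A general qualitative definition of robustness. \emph{Ann. Math. Statist.}, 42:1887--1896.

\bibitem[Huggins and Mackey(2018)]{HM18} Huggins, J.~H. and Mackey, L. (2018). Random feature Stein discrepancies. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Hyv\"arinen(2005)]{H05} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709.

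\bibitem[Kume and Walker(2026)]{KW26} Kume, A. and Walker, S.~G. (2026). On Stein's method of moments and generalized score matching. arXiv:2602.06482.

\bibitem[LaRiccia(1982)]{L82} LaRiccia, V.~N. (1982). Asymptotic properties of weighted $L^2$ quantile distance estimators. \emph{Ann. Statist.}, 10:621--624.

\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Matsubara et~al.(2022)]{MKBO22} Matsubara, T., Knoblauch, J., Briol, F.-X., and Oates, C.~J. (2022). Robust generalised Bayesian inference for intractable likelihoods. \emph{J. R. Stat. Soc. Ser. B}, 84:997--1022.

\bibitem[Millar(1984)]{M84} Millar, P.~W. (1984). A general approach to the optimality of minimum distance estimators. \emph{Trans. Amer. Math. Soc.}, 286:377--418.

\bibitem[Nagai and Yano(2026)]{NY26} Nagai, M. and Yano, K. (2026). The geometry of Stein's method of moments: A canonical decomposition via score matching. arXiv:2603.12843.

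\bibitem[Namioka(1974)]{N74} Namioka, I. (1974). Separate continuity and joint continuity. \emph{Pacific J. Math.}, 51:515--531.

\bibitem[Oates(2022)]{O22} Oates, C.~J. (2022). Minimum kernel discrepancy estimators. arXiv:2210.16357.

\bibitem[Pollard(1980)]{P80} Pollard, D. (1980). The minimum distance method of testing. \emph{Metrika}, 27:43--70.

\bibitem[Qu et~al.(2023)]{QFV23} Qu, X., Fan, X., and Vemuri, B.~C. (2023). Kernel Stein discrepancy on Lie groups: Theory and applications. arXiv:2305.12551.

\bibitem[van den Dries(1998)]{D98} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wenliang et~al.(2019)]{WSSG19} Wenliang, L., Sutherland, D.~J., Strathmann, H., and Gretton, A. (2019). Learning deep kernels for exponential family densities. \emph{International Conference on Machine Learning}. arXiv:1811.08357.

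\bibitem[Wilkie(1996)]{W96} Wilkie, A.~J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094.

\bibitem[Yomdin and Comte(2004)]{YC04} Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\bibitem[Zhang et~al.(2022)]{ZKHBPB22} Zhang, M., Key, O., Hayes, P., Barber, D., Paige, B., and Briol, F.-X. (2022). Towards healing the blindness of score matching. arXiv:2209.07396.

\end{thebibliography}

\end{document}
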